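# Partial Inference in Structured Prediction Is NP-Hard When a Few Errors Are Corrected

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which graphs most binary node labels can be recovered from noisy edge and node observations, and whether this can always be done efficiently. We study the semi-random model, in which an adversary may correct errors on a random set of edges. For every edge noise level, and even when this set has arbitrarily small density, we construct bounded-degree graphs on which 99% of the labels can be recovered, yet recovering 51% is NP-hard under randomized reductions. Without the adversary, the same graphs admit recovery in polynomial time. On an explicit subfamily, inference is as hard as factoring even after unlimited preprocessing of the graph. For the adversary that may correct any error, we also characterize the graph families on which approximate recovery from edge observations is possible.

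## 1 Introduction

Image segmentation, sequence tagging and community detection all require many dependent labels to be predicted together. For binary labels on a graph $G=(V,E)$, the usual approach maximizes a score of the form
$$\sum_{uv\in E}A_{uv}y_uy_v+c\sum_{v\in V}w_vy_v ,\qquad y\in\{\pm1\}^V,$$
where $A$ and $w$ are noisy edge and node observations. This maximization is NP-hard. The real goal, however, is to get most labels right, which might be much easier.

Globerson et al. (2015) formalized that goal and achieved it efficiently on grids. Efficient guarantees followed for graphs with suitable tree decompositions (Foster et al., 2018). Under expansion assumptions, semidefinite programming (SDP) was analyzed for exact recovery by Abbe et al. (2014) and Bello and Honorio (2019), and for partial recovery by Ke and Honorio (2023), our starting point. Zheng and Honorio (2026) analyzed a spectral method. El Alaoui and Montanari (2019) showed that estimation with side information is tractable on amenable graphs.

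These results suggest that partial inference might be easy whenever it is possible. We refute this in the semi-random version of the model, which Globerson et al. also considered. The result bears on two lines of work.

- **Structured prediction.** The NP-hardness of maximizing the score does not show that accurate prediction is hard, since the hard instances need not come from a graph with identifiable labels. Our lower bound concerns the labels themselves. It holds on graphs where they are identifiable for every ground truth and every adversary.

- **Robust inference.** Moitra et al. (2016) showed that a helpful adversary can move a statistical threshold. On random and complete graphs, efficient robust algorithms are known (Liu and Moitra, 2022; Ding et al., 2023). The closest hardness results concern other problems. Those of Blum and Spencer (1995) and Feige and Kilian (2001) let the adversary build much of the graph, and those of Brennan and Bresler (2020) assume variants of the planted clique conjecture. Our adversary can only repair a small fraction of the errors, and our assumption is $\mathsf{NP}\ne\mathsf{RP}$.

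**Summary of our contribution.** Theorem 1 gives, to our knowledge, the first statistical–computational gap for binary pairwise label recovery in the semi-random model. Its new ingredient is a gadget in which correcting errors can conceal a flip of any one of $m$ labels, but never a flip of all $m$. Theorem 2 bounds the minimax error of every graph from both sides by a single quantity defined through cuts.

The gap requires some adversarial power and node noise close to $1/2$, and the constants in the reduction are very large. We do not settle whether a gap exists under exactly independent noise. Our graphs depend on the noise level, so we also do not exclude efficient recovery at noise far below a graph's statistical limit.

## 2 Preliminaries

### 2.1 Generative Model

Let $G=(V,E)$ have $n$ nodes and true labels $y^*\in\{\pm1\}^V$. Fix $p\in(0,1/2)$, $q\in(0,1/2]$ and $\rho\in[0,1]$.

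**Definition 1 (Semi-random inference).** The following choices are made independently:

- each edge gets a sign $z^0_e$, equal to $-1$ with probability $p$;
- each node gets a sign $\zeta_v$, equal to $-1$ with probability $q$;
- each edge is *exposed* with probability $\rho$.

A possibly randomized adversary sees everything and picks $z\in\{\pm1\}^E$ with $z_e=z_e^0$ on unexposed edges. It is *helpful* if $z_e\ge z^0_e$ for all $e$. The estimator receives $G$ together with
$$A_{uv}=z_{uv}y^*_uy^*_v,\qquad w_v=\zeta_vy^*_v .$$

The case $\rho=0$ is the model of Ke and Honorio (2023). When $\rho=1$, a helpful adversary controls exactly the corrupted edges, which is the classical semi-random model.

We measure the fraction of wrong labels up to exchanging the two classes:
$$\ell(y,y')=\tfrac12\big(1-|\langle y,y'\rangle|/n\big).$$
This loss satisfies the triangle inequality.

### 2.2 Problem of Partial Inference

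**Problem 1.** On which graphs can the loss be made small against every helpful adversary? Can this always be done in polynomial time?

Our hardness result takes $p$ and $\rho$ to be rational constants in one of two regimes:

- **Regime (a):** $p\in(0,1/2)$ is arbitrary, and $\rho>0$ is small enough in terms of $p$.
- **Regime (b):** $\rho\in(0,1]$ is arbitrary, and $p>0$ is small enough in terms of $\rho$.

In regime (a) we also consider a *harsh model*. It has the larger edge noise $p^+$ given by $1-2p^+=(1-2p)^{1.1}$, the larger exposure rate $\rho^{0.9}$, and an adversary that need not be helpful.

### 2.3 Useful Definitions and Known Results

A law on the signs of a set of edges is *attainable* if a helpful adversary can produce it from the noise and exposure of those edges. The attainable laws form a convex set. An *interior* law is an interior point of this set, within the affine space of signed measures of mass one. Interior laws have full support.

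We often use the following *composition rule*. Split an edge set into ordered cells. If the conditional law of each cell given the earlier cells is always attainable, then so is the joint law, because the adversary can treat the cells one at a time. The same holds for interior laws, because conditional laws vary continuously near a law of full support. On one edge, the attainable error probabilities form the interval $[p(1-\rho),p]$. So for $\rho>0$ every edge set has interior laws.

A Boolean circuit $\mathcal C(u,a)$ is *single-valued* if for each $u$ at most one $a$ satisfies $\mathcal C(u,a)=1$.

Besides standard inequalities, we use four known results.

1. **Expanders** (Lubotzky et al., 1988). For arbitrarily large constants $d$, one can build in time $\mathrm{poly}(M_0)$ a simple $d$-regular graph on at least $M_0$ nodes with second adjacency eigenvalue at most $d/2$.
2. **Sensitivity** (Simon, 1983). If at every input at most $m$ single-coordinate flips change the value of a Boolean function, then it depends on at most $m4^m$ coordinates.
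3. **List decoding** (Guruswami and Sudan, 2000). For fixed $\delta>0$ there is a polynomial-time code $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^N$ with the following property. Given any word, one can list in polynomial time all messages whose codewords agree with it in at least $(1/2+\delta/4)N$ positions.
4. **Isolation** (Valiant and Vazirani, 1986). Suppose a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula with inverse-polynomial probability. Then $\mathsf{NP}=\mathsf{RP}$.

## 3 Technical Lemmas

The four lemmas below are proved in Appendix A. The *sign* of a path is the product of $z_e$ over its edges.

**Lemma 1 (Steering a path).** Let $\rho>0$ and
$$\lambda_\pm(L)=(1-2p+p\rho)^L\pm\big(1-(1-p\rho)^L\big).$$
On a path with $L$ edges, the least sign available to a helpful adversary has mean $\lambda_-(L)$. Every number in $(\lambda_-(L),\lambda_+(L))$ is the mean of the sign under some interior law.

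A *star* has a center and terminals $0,1,\dots,m$, joined by internally disjoint paths called legs. One *ordinary* leg of length $L\ge2$ goes to each terminal $i\ge1$, and $m'$ *reference* legs of length $L'\ge2$ go to terminal $0$. Both $m$ and $m'\le m$ are odd.

Let $Z$ be the vector of leg signs. Let $Z^{(j)}$ be $Z$ with the sign of ordinary leg $j$ negated, and put $Z^{(0)}=Z$. Define
$$T(Z)=\mathrm{maj}(\text{ordinary signs})\cdot\mathrm{maj}(\text{reference signs}).$$
Let $T_{\min}$ be the least value of $T(Z)$ available to the adversary.

**Lemma 2 (One flip can be hidden, but not all).** In either regime there are a star, a constant $\kappa>0$, and interior laws $\pi_0,\dots,\pi_m$ on the edges of the star with these properties.

- *Hiding.* Draw $z\sim\pi_j$ and multiply $Z^{(j)}$ by an independent uniform sign. The resulting law $Q$ does not depend on $j$, and its probabilities are rational.
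- *Testing.* $\mathbb E\,T_{\min}\ge\kappa$. In regime (a), this also holds in the harsh model.

The next lemma is the argument of Guédon and Vershynin (2016), in the monotone form noted by Moitra et al. (2016).

**Lemma 3 (Decoding an expander).** Take an expander as in Section 2.3, on $M$ nodes. Suppose $z_e\ge z_e^-$ for all $e$, where the $z^-_e$ are i.i.d. signs with mean at least $\kappa$. Let $\hat Y$ maximize $\langle A,Y\rangle$ subject to $Y\succeq0$ and $\mathrm{diag}(Y)=\mathbf 1$. With probability at least $1-e^{-M}$, the signs of a top eigenvector of $\hat Y$ have loss $O(1/(\kappa\sqrt d))$.

The last lemma concerns systems of $\pm1$ unknowns with two kinds of constraints: equalities, and *star constraints* $(x_0;x_1,\dots,x_m)$. An assignment that satisfies all the equalities is

- a *strong solution* if, in each star constraint, at most one $x_i$ differs from $x_0$;
- a *weak solution* if, in each star constraint, some $x_i$ with $i\ge1$ equals $x_0$.

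Put $s=m4^m$. Given a 3-CNF formula $\Phi$, define a system $\Psi(\Phi)$ as follows. For each set $J$ of at most $s^3$ variables, let $P_J$ be the set of assignments to $J$ that satisfy every clause contained in $J$.

- There is an unknown $[J,g]$ for each function $g:P_J\to\{\pm1\}$.
- For $J'\subseteq J$ and $g:P_{J'}\to\{\pm1\}$, there is an equality between $[J',g]$ and $[J,\ \alpha\mapsto g(\alpha|_{J'})]$.
- For each $[J,g]$ and all pairwise disjoint, possibly empty, sets $S_1,\dots,S_m\subseteq P_J$, there is a star constraint $([J,g];[J,g^{S_1}],\dots,[J,g^{S_m}])$. Here $g^S$ is $g$ negated on $S$.

The set $J=\emptyset$ gives two unknowns, $\top=[\emptyset,+1]$ and $\bot=[\emptyset,-1]$. For fixed $m$ the system has polynomial size, and its constraints connect all the unknowns.

**Lemma 4 (Weak solutions certify satisfiability).**

1. If $\alpha$ satisfies $\Phi$, then $[J,g]\mapsto g(\alpha|_J)$ is a strong solution of $\Psi(\Phi)$. The all-plus assignment is always a strong solution.
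2. Let $\Phi_+$ and $\Phi_-$ share exactly the variables in a set $U$, and let every clause contain a variable outside $U$. Suppose $\Psi(\Phi_+)$ and $\Psi(\Phi_-)$ have weak solutions that agree on all $[J,g]$ with $J\subseteq U$ and satisfy $\top\ne\bot$. Then some assignment to $U$ extends to satisfying assignments of both formulas.

This construction follows the method for promise constraint satisfaction problems whose polymorphisms depend on few coordinates (Austrin et al., 2017; Barto et al., 2021; Barto and Kozik, 2022). We need a version with two formulas, so we give a full proof.

## 4 The Limits of Partial Inference

### 4.1 A Computational Barrier

**Theorem 1.** Let $(p,\rho)$ lie in regime (a) or (b), and let $0<\delta<1/4$. There are constants $\Delta$ and $q_0<1/2$, and a polynomial-time map from circuits $\mathcal C$ to connected simple graphs $G_{\mathcal C}$ of maximum degree at most $\Delta$, such that the following holds for every $q\in[q_0,1/2]$ and every single-valued $\mathcal C$.

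1. **Recovery is possible.** Some estimator has loss at most $\delta$ with probability $1-e^{-\Omega(\sqrt n)}$, for every $y^*$ and every helpful adversary. In regime (a), this also holds in the harsh model.
2. **Independent noise is easy.** With no adversary, a polynomial-time algorithm has the same guarantee at edge noise $p$.
3. **Corrected noise is hard.** Suppose an algorithm has loss at most $1/2-\delta$ on $G_{\mathcal C}$ with probability at least $\eta$, for every $y^*$ and every helpful adversary. Given any $u$ that has a solution $a$, one call to this algorithm and randomized polynomial time suffice to find $a$ with probability at least $\delta\eta/2-e^{-\Omega(n)}$.

In particular, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm recovers a $1/2+\delta$ fraction of the labels on all these graphs against helpful adversaries, even with inverse-polynomial success probability.

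*Proof.* We build the graph, show that its labels are identifiable, and then generate a legal instance without knowing its solution. The use of two competing formulas goes back to Even et al. (1984), and encoding the witness to Kumar and Sivakumar (1999).

**Step 1: the graph.** Take the star and $\kappa$ from Lemma 2. Decrease $\kappa$ so that $\kappa\le(1-2p)^{L+L'}$, and so that the least available sign of a single edge has mean at least $\kappa$. That mean is $1-2p$ for a helpful adversary. In the harsh model it is $2(1-p^+)(1-\rho^{0.9})-1$, which is positive for small $\rho$. Set
$$\varepsilon=\min\{\delta/2,\ \kappa/(5(m+1))\},$$
and choose $d$ so that Lemma 3 gives loss at most $\varepsilon$.

A *hub* is a copy of a $d$-regular expander with nodes numbered $1,\dots,M$. Hubs are connected in two ways.

- A *link* between two hubs is the matching that joins equally numbered nodes.
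- A *bundle* on hubs $(h_0;h_1,\dots,h_m)$ consists of $M$ copies of the star. Terminal $i$ of copy $k$ is node $k$ of $h_i$.

For each position $c\in[N]$ of the code and each $b\in\{\pm1\}$, let $\Phi_{c,b}$ be a 3-CNF formula, with auxiliary variables, expressing
$$\mathcal C(u,a)=1\quad\text{and}\quad\mathrm{Enc}(a)_c=b .$$
The formulas share only the bits $U$ of $u$. By copying these bits to private variables, we ensure that every clause has a variable outside $U$. Take disjoint copies of the systems $\Psi_{c,b}=\Psi(\Phi_{c,b})$.

Represent each unknown by a chain of hubs in which consecutive hubs are linked. Each use of the unknown in the following list gets its own hub in the chain.

- Every equality becomes a link, and every star constraint becomes a bundle.
- For each $c$ and each $[J,g]$ with $J\subseteq U$, a *cross link* joins its copies in $\Psi_{c,+}$ and $\Psi_{c,-}$.
- For $c<N$, a link joins $\top_{c,+}$ to $\top_{c+1,+}$.

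Finally, extend the chain of each $\bot_{c,+}$ by $B$ further hubs, which form *block $c$*. Choose a polynomially bounded $B$ so that the blocks contain at least $(1-\delta/2)n$ nodes. This choice does not depend on $M$. Then take $M$ at least the number of hubs, so that $n=O(M^2)$.

The graph is connected and simple, and its degrees are at most $\Delta=d+2m+2$.

**Step 2: recovery.** Decode each hub $h$ by Lemma 3, obtaining labels $\hat y^h$. Except with probability $Me^{-M}$, there are signs $\sigma^*_h$ such that each $\sigma_h^*\hat y^h$ has at most $\varepsilon M$ errors.

Any sign vector $\sigma$ gives a candidate labeling $y=(\sigma_h\hat y^h)_h$ of the hubs. We test it as follows.

- A link passes if $\sum_{uv}A_{uv}y_uy_v>0$, summed over its edges.
- For a leg ending at terminal $v$, compute $y_v\prod_{e\in\text{leg}}A_e$. Apply $T$ to these values in each copy of the star. A bundle passes if the sum of its $M$ results is positive.

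If the terminal labels of a copy are correct, the values computed there equal $Z$ times the label of the center. The result is then $T(Z)\ge T_{\min}$.

The variables $T_{\min}$ of different copies are independent. By Hoeffding's inequality, their sum over a bundle is at least $\kappa M/2$ except with probability $e^{-\kappa^2M/8}$. For $\sigma=\sigma^*$, the hub errors alter the test sum by at most $2(m+1)\varepsilon M<\kappa M/2$. The same argument applies to links. There are $O(M)$ tests, so $\sigma^*$ passes all of them with probability $1-e^{-\Omega(\sqrt n)}$.

The estimator searches for any $\sigma$ that passes all tests. It outputs the corresponding hub labels and labels the other nodes arbitrarily. Put $\omega_h=\sigma_h\sigma_h^*$.

If $\omega$ differed across a link, the test sums for $\sigma$ and $\sigma^*$ would be opposite, so they could not both pass. The same is true of a bundle with $\omega_{h_i}=-\omega_{h_0}$ for all $i\ge1$. Hence $\omega$ defines weak solutions of $\Psi_{c,+}$ and $\Psi_{c,-}$ that agree across the cross links.

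Since $\mathcal C$ is single-valued, no $u$ extends to satisfying assignments of both $\Phi_{c,+}$ and $\Phi_{c,-}$. Lemma 4 gives $\omega(\bot_{c,+})=\omega(\top_{c,+})$, and the latter does not depend on $c$. All blocks therefore have the correct orientation up to one common sign. The loss is at most $\delta/2+\varepsilon\le\delta$, which proves part 1.

For part 2, consider two linked hubs, or the hubs $h_0$ and $h_i$ of a bundle. They are joined by $M$ disjoint paths of equal length at most $L+L'$. With no adversary, the signs of these paths are independent with mean at least $\kappa$. By the same estimate, a majority vote over the paths finds the product of the two signs $\sigma^*$. Propagating these products along a spanning tree of the hubs finds $\pm\sigma^*$ in polynomial time.

**Step 3: sampling without the solution.** Given only $\mathcal C$ and $u$, generate edge signs $A'$ as follows, independently across the edges and stars listed. Let $p'=p(1-\rho/2)$.

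- On an edge of the cross link of $[J,g]$, take $g(u|_J)$ and flip it with probability $p'$.
- On any other link edge or hub edge, take $+1$ and flip it with probability $p'$.
- In each star, draw the leg products from $Q$. Then draw the edge signs uniformly subject to those products.

Draw independent uniform vectors $\tau,w\in\{\pm1\}^V$ and set $A_{uv}=A'_{uv}\tau_u\tau_v$. This takes polynomial time, up to exponentially small sampling error.

Suppose $\mathcal C(u,a)=1$. For the analysis only, we define a labeling $x$. For $b=\mathrm{Enc}(a)_c$, give $\Psi_{c,b}$ the strong solution obtained from $(u,a)$ by Lemma 4. Give $\Psi_{c,-b}$ the all-plus solution. Each hub node takes the value of its unknown. Centers and internal nodes of legs get independent uniform values.

Then $x=-\mathrm{Enc}(a)_c$ on block $c$. The product of $x$ across the cross link of $[J,g]$ is $g(u|_J)$. Across every other link edge or hub edge it is $+1$.

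Split $E$ into *cells*: the stars, and the remaining single edges. Draw noise $z'$ independently on each cell and independently of $x$. A single edge is flipped with probability $p'$. In a star, at most one terminal $j\geq 1$ has an $x$-value different from that of terminal $0$. Use $\pi_j$ there, or $\pi_0$ if there is no such terminal.

By the hiding property and the uniform label of the center, the leg products of $z'_{uv}x_ux_v$ have law $Q$. The uniform internal labels make the edge signs uniform given those products. Therefore
$$(z'_{uv}x_ux_v)_{uv\in E}\ \text{ has the law of }A'. \tag{1}$$

**Step 4: the sample is a legal instance.** The sampled $w$ is pure noise, whereas the model requires it to be correlated with $y^*$. We resolve this by changing a few true labels.

Draw a uniform $y^*$ and node noise $\zeta$, independently of each other and of $(x,z')$. Independently for each node, put $\chi_v=-1$ with probability $(1/2-q)/(1-q)$ if $\zeta_v=1$. In all other cases put $\chi_v=1$. Then $\mathbb P(\chi_v=-1)=1/2-q$, and the coordinatewise product $\chi\zeta$ is uniform. Define
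$$\tau=y^*x\chi,\qquad z_{uv}=z'_{uv}\chi_u\chi_v,\qquad A_{uv}=z_{uv}y_u^*y_v^*,\qquad w=\zeta y^* .$$

The vector $\tau$ is uniform and independent of $(x,z',\chi,\zeta)$. Moreover,
$$A_{uv}=(z'_{uv}x_ux_v)\tau_u\tau_v,\qquad w=\tau x\,(\chi\zeta).$$
So $w$ is uniform and independent of $(x,z',\tau)$. By (1), the triple $(A,w,\tau)$ has exactly the law sampled in Step 3.

The pair $(z,\zeta)$ is independent of $y^*$. It remains to show that the law of $z$ given $\zeta$ is attainable.

The cell laws of $z'$ belong to a fixed finite set of interior laws. Choose $\gamma>0$ so that all their atoms have mass at least $\gamma$, and every law within total variation distance $\gamma$ of one of them is attainable. Let $k_0$ bound the number of nodes in a cell.

Order the cells, and condition on $\zeta$ and on the values of $z$ in the cells before the current one. Given $\zeta$ and the other coordinates of $\chi$, the prior odds of $\chi_v=-1$ are at most $1-2q$. A node meets at most $\Delta$ cells, so changing $\chi_v$ changes the likelihood of the earlier cells by a factor of at most $\gamma^{-\Delta}$. The conditional probability of $\chi_v=-1$ is thus at most $(1-2q)\gamma^{-\Delta}$.

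On the current cell, $z'$ is independent of the conditioning, and $z=z'$ unless $\chi=-1$ at one of the cell's nodes. The conditional law of $z$ on the cell is therefore within distance
$$k_0(1-2q)\gamma^{-\Delta}$$
of the prescribed law. Choose $q_0\ge1/2-\delta/16$ so that this is at most $\gamma$ for all $q\ge q_0$. By the composition rule, a helpful adversary can produce $z$.

**Step 5: extracting the solution.** Run the assumed algorithm on $(A,w)$ to get $\hat y$. With probability at least $\eta-e^{-\Omega(n)}$, we have $|\langle\hat y,y^*\rangle|\ge2\delta n$ and $\chi$ has at most $\delta n/8$ negative entries. Since $y^*=\tau x\chi$, it follows that
$$\Big|\sum_{c=1}^N\mathrm{Enc}(a)_c\sum_{v\in\text{block }c}\hat y_v\tau_v\Big|\ \ge\ 2\delta n-\frac{\delta n}2-\frac{\delta n}4\ \ge\ \delta n .$$

Choose a uniform node $v_c$ in each block and put $r_c=\hat y_{v_c}\tau_{v_c}$. The blocks have equal size, so $\langle r,\mathrm{Enc}(a)\rangle/N$ has mean of absolute value at least $\delta$. Its absolute value is thus at least $\delta/2$ with probability at least $\delta/2$. In that event, list decoding $r$ and $-r$ produces $a$, which we recognize by evaluating $\mathcal C$. This proves part 3.

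For the final claim, view a uniquely satisfiable formula as a single-valued circuit with empty input $u$, and apply the isolation theorem. ∎

### 4.2 A Statistical Criterion

We now turn to the first half of Problem 1, with $\rho=1$ and edge observations only. Let $\mathcal R_G(p)$ be the minimax expected loss, where the maximum is over $y^*$ and helpful adversaries.

Write $\partial S$ for the set of edges leaving $S\subseteq V$, and put $b(S)=\min(|S|,n-|S|)/n$. Call a random set $S$ *$\theta$-spread* if
$$\mathbb P(F\subseteq\partial S)\le\theta^{|F|}\qquad\text{for all }F\subseteq E.$$
Let $\Lambda_G(\theta)$ be the maximum of $\mathbb E\,b(S)$ over all $\theta$-spread random sets.

**Theorem 2.** For every graph $G$ and every $p\in(0,1/2)$,
$$\tfrac1{12}\Lambda_G(p)\ \le\ \mathcal R_G(p)\ \le\ \Lambda_G(2\sqrt p).$$

The lower bound adapts the argument of Li (2026) for the fractional form of Talagrand's discrete convexity problem.

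*Proof.* **Upper bound.** By the minimax theorem for finite games, we may fix a distribution over labelings and adversaries. Output a sample $y'$ from the posterior of $y^*$ given $A$.

Let $D$ and $D'$ be the sets of edges on which $A$ disagrees with $y^*$ and with $y'$. They have the same law, and each contains a given set $F$ with probability at most $p^{|F|}$. The set $S=\{v:y'_v\ne y^*_v\}$ satisfies $\partial S\subseteq D\cup D'$. Hence
$$\mathbb P(F\subseteq\partial S)\le\sum_{F_1\subseteq F}\min\{p^{|F_1|},p^{|F\setminus F_1|}\}\le(2\sqrt p)^{|F|}.$$
The loss is $b(S)$, so its mean is at most $\Lambda_G(2\sqrt p)$.

**Lower bound.** Start from an optimal randomized estimator. On each input, replace its output by a labeling that minimizes the expected distance to that output. By the triangle inequality, the resulting deterministic estimator has risk at most $2\mathcal R_G(p)$.

Let $H$ be the random set of corrupted edges. Let $W_y(H)$ be the largest loss the adversary can force when the truth is $y$. Fix $t>0$ and put
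$$f_y(H)=\mathbf 1\{W_y(H)<t\},\qquad \epsilon_t=\mathbb P(W_y(H)\ge t),$$
where $y$ is uniform in the definition of $\epsilon_t$.

Fix $S$ with $b(S)\ge2t$, and let $y'$ be $y$ negated on $S$. Suppose $H\cup H'\supseteq\partial S$. Keeping only the errors $H\cap\partial S$ under $y$, and only the errors $\partial S\setminus H\subseteq H'$ under $y'$, gives the same observation. The triangle inequality then forces $f_y(H)f_{y'}(H')=0$.

Let $\phi_e(H)=(p-\mathbf 1\{e\in H\})/\sqrt{p(1-p)}$. The products of these functions form an orthonormal basis. Write $\hat f_y(F)$ for the coefficients of $f_y$ in it. The kernel
$$\prod_{e\in\partial S}\Big(1-\frac{1-p}{p}\,\phi_e(H)\phi_e(H')\Big)$$
vanishes unless $H\cup H'\supseteq\partial S$, so its product with $f_y(H)f_{y'}(H')$ is identically zero. Averaging over independent $H$ and $H'$ gives
$$\sum_{F\subseteq\partial S}\Big(-\frac{1-p}{p}\Big)^{|F|}\hat f_y(F)\hat f_{y'}(F)=0 .$$

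Now average over $y$, and put $c_F=\mathbb E_y\hat f_y(F)^2$. The term $F=\emptyset$ has mean at least $1-2\epsilon_t$. By Cauchy–Schwarz and Parseval,
$$1-2\epsilon_t\le\sum_{\emptyset\ne F\subseteq\partial S}p^{-|F|}c_F,\qquad\sum_{F\ne\emptyset}c_F\le\epsilon_t .$$

For a $p$-spread random $S$ this yields $(1-2\epsilon_t)\,\mathbb P(b(S)\ge2t)\le\epsilon_t$, and so $\mathbb P(b(S)\ge2t)\le3\epsilon_t$. Integrating over $t$ gives
$$\mathbb E\,b(S)\le6\,\mathbb E\,W_y(H)\le12\,\mathcal R_G(p).\qquad∎$$

## 5 Example Graphs for Partial Inference

In the NP-hardness reduction, the graph depends on the formula being solved. The difficulty persists on a fixed sequence of graphs, where it lies entirely in the observations.

**Corollary 1 (Explicit hard graphs).** Under the assumptions of Theorem 1, there are bounded-degree graphs $G_1,G_2,\dots$ that satisfy parts 1 and 2, with $G_k$ constructible in time $\mathrm{poly}(k)$. If polynomial-size circuits recover a $1/2+\delta$ fraction of their labels against helpful adversaries with inverse-polynomial probability, then integer factoring has polynomial-size circuits.

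Following Globerson et al. (2015), say that a sequence of graphs *allows approximate recovery* if $\lim_{p\to0}\limsup_k\mathcal R_{G_k}(p)=0$.

**Corollary 2 (All graph families).** A sequence $(G_k)$ allows approximate recovery if and only if $\lim_{\theta\to0}\limsup_k\Lambda_{G_k}(\theta)=0$.

Long paths fail this criterion, because cutting one uniformly random edge is $\theta$-spread once $n>1+1/\theta$. Expanders satisfy it. If a $d$-regular graph has $|\partial S|\ge cd|S|$ whenever $|S|\le n/2$, then $\mathbb E|\partial S|\le\theta dn/2$ gives $\Lambda_G(\theta)\le\theta/(2c)$.

## References

- E. Abbe, A. S. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749, 2014.
- M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. *Annals of Mathematics*, 2004.
- P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing*, 2017.
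- L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *Journal of the ACM*, 2021.
- L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.
- K. Bello, J. Honorio. Exact inference in structured prediction. *NeurIPS*, 2019.
- A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms*, 1995.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- J. Ding, T. d'Orsi, Y. Hua, D. Steurer. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. arXiv:2305.10227, 2023.
- A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.
- S. Even, A. Selman, Y. Yacobi. The complexity of promise problems with applications to public-key cryptography. *Information and Control*, 1984.
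- U. Feige, J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 2001.
- D. Foster, K. Sridharan, D. Reichman. Inference in sparse graphs with pairwise measurements and side information. *AISTATS*, 2018.
- A. Globerson, T. Roughgarden, D. Sontag, C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015. Full version: arXiv:1409.5834.
- O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.
- V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.
- C. Ke, J. Honorio. Partial inference in structured prediction. arXiv:2306.03949, 2023.
- R. Kumar, D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. *CCC*, 1999.
- C. Li. On $p$-spread measures. arXiv:2609.08967, 2026.
- A. Liu, A. Moitra. Minimax rates for robust community detection. arXiv:2207.11903, 2022.
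- A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
- A. Moitra, W. Perry, A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
- H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAMs to compute nondegenerated Boolean functions. *FCT*, 1983.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
- V. Zheng, J. Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527, 2026.

## A Proofs

### Proof of Lemma 1

With probability $1-(1-p\rho)^L$ the path has an exposed error, and the adversary can then choose either sign. Otherwise the sign is forced. This second event contributes $\big((1-p)-p(1-\rho)\big)^L$ to the mean. So the attainable means form the interval $[\lambda_-(L),\lambda_+(L)]$.

The mean is a linear function on a convex set with nonempty interior. It therefore maps the interior onto the open interval. ∎

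### Proof of Lemma 2

For odd $m\ge3$, let $h_m(\theta)$ be the mean of the majority of $m$ independent signs, each of mean $\theta$. Differentiating gives
$$h_m'(\theta)=a_m(1-\theta^2)^{(m-1)/2},\qquad a_m=m\,2^{1-m}\binom{m-1}{(m-1)/2}\ge\sqrt{m/2}.$$
Consequently,
$$h_m(\theta)=(1+o(1))\,a_m\theta\qquad\text{when }m\theta^2\to0. \tag{2}$$

In each regime we prescribe the law of the leg signs and check that their successive conditional means lie in the open intervals of Lemma 1. That lemma and the composition rule then give interior laws $\pi_j$. All densities below are relative to the uniform law.

**Regime (a).** Fix $p$ and let $\rho\to0$. Let $L=L'$ be the least integer such that
$$\theta:=(1-2p+p\rho)^L\le\tfrac12\sqrt{p\rho}.$$
Then $L=\Theta(\log(1/\rho))$ and $\theta=\Theta(\sqrt\rho)$. Since $1-(1-p\rho)^L\ge p\rho\ge4\theta^2$, Lemma 1 allows every mean at distance less than $4\theta^2$ from $\theta$. Take $m=m'$ odd and of order $\rho^{-0.45}$, so that $m\theta\to0$.

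*Hiding.* Under $\pi_0$, make the $2m$ leg signs independent with mean $\theta$. For $j\ge1$, put $\Pi_\pm=\prod_{i\ne j}(1\pm\theta Z_i)$, where the product is over the other $2m-1$ legs. Under $\pi_j$, give $Z$ the density
$$\Pi_++\theta Z_j\Pi_- .$$
This function has mean one, and it is positive because $\Pi_\pm=1+o(1)$.

Reveal $Z_j$ first. Its mean is $\theta$. Each later sign has conditional mean
$$\theta\,\frac{\Pi'_+-\theta Z_j\Pi'_-}{\Pi'_++\theta Z_j\Pi'_-}=\theta-(2+o(1))\theta^2Z_j,$$
where $\Pi'_\pm$ are the products over the other legs already revealed. These means are allowed.

The density of $Z^{(j)}$ is $\Pi_+-\theta Z_j\Pi_-$. A global flip exchanges $\Pi_+$ and $\Pi_-$, so the symmetrized density is
$$\tfrac12\big[(1+\theta Z_j)\Pi_++(1-\theta Z_j)\Pi_-\big].$$
This is also the symmetrized density under $\pi_0$, and its values are rational.

*Testing.* We treat both models at once by allowing arbitrary changes on exposed edges, at exposure rate at most $\rho^{0.9}$. Before the adversary acts, the leg signs are independent with mean $\theta_0=(1-2p)^L$ or $\theta_0=(1-2p^+)^L$. Since $(1-2p)^L=(1-o(1))\theta$, in both cases $\Omega(\rho^{0.55})\le\theta_0\le\theta$. By (2), the mean of $T$ before the adversary acts is
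$$h_m(\theta_0)^2=\Omega(m\theta_0^2)=\Omega(\rho^{0.65}).$$

In either group of $m$ legs, let $X$ count the legs that have an exposed edge. It is independent of the original signs, and $\mathbb EX\le mL\rho^{0.9}$. The majority can change only if the sum of the signs has absolute value at most $2X$. This sum is odd, and each of its values has probability $O(m^{-1/2})$. A change is thus possible with probability
$$O(\mathbb EX/\sqrt m)=O\big(\rho^{0.675}\log(1/\rho)\big)=o(\rho^{0.65}).$$
Hence $\mathbb E\,T_{\min}>0$ for small $\rho$.

**Regime (b).** Fix $\rho$ and let $p\to0$. Fix an odd $m\ge200/\rho^2$, so that $a_m\ge10/\rho$, and take $m'=1$. Choose a rational $\theta\in[\sqrt p,2\sqrt p]$ and put $\beta=4\theta/\rho$.

As $L$ grows, $\lambda_-(L)$ decreases from $1$ towards $-1$ in steps of at most $2p$. Choose $L$ with $\lambda_-(L)=\theta/2+O(p)$. Then $L=\Omega(1/p)$, so $\lambda_+(L)=\Omega(1)$.

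Take $L'=\lceil\beta/p\rceil$, and let $Z_0$ be the sign of the reference leg. By Lemma 1, the allowed values of $\mathbb P(Z_0=-1)$ form an open interval with endpoints $\beta-4\theta+O(p)$ and $\beta+O(p)$.

*Hiding.* Under every $\pi_j$, give the ordinary signs the density $1+\theta\sum_{i=1}^mZ_i$. Their successive conditional means are
$$\frac{\theta}{1+\theta\sum_{1\le k<i}Z_k}=(1+o(1))\theta,$$
which are allowed. Then set
$$\mathbb P(Z_0=-1\mid Z_1,\dots,Z_m)=\frac{\beta-2\theta+\theta Z_j}{1+\theta\sum_{i=1}^mZ_i},$$
omitting the term $\theta Z_j$ when $j=0$. This lies within $\theta+O(p)$ of $\beta-2\theta$, so it is allowed too.

Up to a global sign, $Z$ is determined by $r=(Z_0Z_i)_{i=1}^m$. Under $\pi_0$, the density of $r$ is $1+\theta\sum_ir_i$. Under $\pi_j$ with $j\ge1$, it is
$$1+\theta\sum_ir_i-(\beta-2\theta+\theta r_j)+(\beta-2\theta-\theta r_j)=1+\theta\sum_ir_i-2\theta r_j .$$
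Negating $r_j$ turns this into $1+\theta\sum_ir_i$, which does not depend on $j$ and has rational values.

*Testing.* We have $T_{\min}=1$ whenever the reference leg has no errors and the least available ordinary signs have a positive majority. These two events are independent. By Lemma 1 and (2),
$$\mathbb E\,T_{\min}\ \ge\ (1-p)^{L'}\big(1+h_m(\lambda_-(L))\big)-1=\Big(\frac{a_m}2-\frac4\rho+o(1)\Big)\theta>0.\qquad∎$$

### Proof of Lemma 3

Put $X_{uv}=y_u^*y_v^*\hat Y_{uv}$ and $D_{uv}=1-X_{uv}\in[0,2]$. Comparing $\hat Y$ with $y^*y^{*\top}$ gives $\sum_ez_eD_e\le0$, and hence $\sum_ez^-_eD_e\le0$.

Let $\lambda\ge\kappa$ be the mean of $z_e^-$. Let $W$ be the symmetric matrix with entries $\lambda-z_e^-$ on edges and zero elsewhere. Then
$$\lambda\sum_eD_e\le\tfrac12\langle W,\mathbf 1\mathbf 1^\top-X\rangle .$$

For fixed $v,v'\in\{\pm1\}^M$, Hoeffding's inequality gives $\mathbb P(v^\top Wv'>4M\sqrt d)\le e^{-4M}$. Take a union bound over the $4^M$ pairs and apply Grothendieck's inequality with constant $2$. With probability at least $1-e^{-M}$, every feasible $Y$ then satisfies $|\langle W,Y\rangle|\le8M\sqrt d$. Thus $\sum_eD_e\le8M\sqrt d/\kappa$.

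The Laplacian of the expander dominates $\frac d2(I-\mathbf 1\mathbf 1^\top/M)$. Taking inner products with $X\succeq0$ gives $\sum_{u,v}D_{uv}\le(4M/d)\sum_eD_e$. Therefore
$$\|\hat Y-y^*y^{*\top}\|_F^2\le2\sum_{u,v}D_{uv}\le\frac{64M^2}{\kappa\sqrt d}.$$

By the Davis–Kahan theorem, a top unit eigenvector of $\hat Y$ has squared distance $O(1/(\kappa\sqrt d))$ from one of $\pm y^*/\sqrt M$. Each wrong sign contributes at least $1/M$ to that distance. Solving the program to additive accuracy $1$ changes only the constants. ∎

### Proof of Lemma 4

For part 1, the equalities are immediate, and $\alpha|_J$ belongs to at most one of the disjoint sets $S_i$.

For part 2, first consider one formula and its weak solution. Let $f_J(g)$ be the value of $[J,g]$. This is a Boolean function whose coordinates are indexed by $P_J$. Taking the $S_i$ to be singletons shows that its sensitivity is less than $m$. By Simon's theorem, the set $I_J\subseteq P_J$ of coordinates on which it depends has size at most $s$.

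The equalities imply
$$I_{J'}\subseteq\{\alpha|_{J'}:\alpha\in I_J\}\qquad\text{for }J'\subseteq J. \tag{3}$$
Indeed, changing $g$ at a point outside the right-hand side changes its lift to $P_J$ only outside $I_J$. Since $\top\ne\bot$, we have $|I_\emptyset|=1$. So every $I_J$ is nonempty.

Start with $J=\emptyset$. While some set $K$ with $|K|\le s^2$ satisfies $|I_{J\cup K}|>|I_J|$, replace $J$ by $J\cup K$. This happens at most $s-1$ times, so every set considered has size at most $s^3$.

At the end, (3) shows that all the sets $I_{J\cup K}$ with $|K|\le s^2$ have the same size. It also shows that restriction is a bijection from $I_{J\cup K}$ to $I_{J\cup K'}$ whenever $K'\subseteq K$.

Each $\alpha\in I_J$ now defines an assignment $\bar\alpha$ to all the variables: read the value of variable $i$ from the unique extension of $\alpha$ in $I_{J\cup\{i\}}$. The bijections give
$$I_{J\cup K}=\{\bar\alpha|_{J\cup K}:\alpha\in I_J\}\qquad\text{for }|K|\le s^2 .$$
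Taking $K$ to be the variables of a clause shows that $\bar\alpha$ satisfies that clause. We thus have a list of at most $s$ satisfying assignments. By (3), their restrictions to $K$ include all of $I_K$ whenever $|K|\le s^2$.

Construct this list for both $\Phi_+$ and $\Phi_-$. Suppose no member of one list agrees on $U$ with a member of the other. For each pair, choose a variable of $U$ on which they differ. These variables form a set $K\subseteq U$ with $|K|\le s^2$.

The two weak solutions have the same function $f_K$, and hence the same nonempty set $I_K$. Any point of $I_K$ is a restriction of a member of each list. This contradicts the choice of $K$. ∎

### Proofs of the Corollaries

For Corollary 1, let $\mathcal C_k(u,a)$ check that $a$ is the sorted list of prime factors of the $k$-bit integer $u$, in a fixed padded format. It is single-valued by unique factorization. It can be built in polynomial time because primality is in $\mathsf P$ (Agrawal et al., 2004).

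Set $G_k=G_{\mathcal C_k}$, which does not depend on $u$. Repeat the reduction in part 3 of Theorem 1 until its failure probability is below $2^{-k}$. Some fixed choice of the random bits then works for every $u$, which gives a polynomial-size circuit for factoring.

Corollary 2 follows by taking limits in Theorem 2. ∎
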